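\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of breakpoint super-consistency in panel data models
with latent spillovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okui, Sun and Wang (2025) date a break in a latent spillover network by a
Lasso step followed by least squares. Their main theorem says that the
estimated date equals the true one with probability approaching one. This
paper gives a short proof whose only external tool is Davydov's covariance
inequality. It needs no excess-risk bound, no rate for the preliminary
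breakpoint estimator and no cone condition on the Lasso error, and it drops
two of the original assumptions. The original statement also needs a repair:
it is vacuous if its compatibility constant is fixed, and false if that
constant may shrink. The theorem proved here lets the constant shrink, and
bounds the error probability by a power of the probability that the break is
nearly invisible at a given date.
\end{abstract}

\section{Introduction}

A country's productivity depends on research carried out abroad. The links
that carry such spillovers are rarely observed, and a crisis can rearrange
them. Okui, Sun and Wang (2025), henceforth OSW, model this with a panel
regression whose sparse matrix of spillover effects changes at an unknown date
$b^0$. Their main result, Theorem~4.1, is that a two-step estimator $\tilde b$
satisfies $\Pr(\tilde b=b^0)\to1$, so that later inference can treat the date
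as known.

A proof faces two difficulties. The coefficients are estimated under a date
that may be wrong. Their estimation error must then be controlled at single
dates near the break, where there is no averaging over time. OSW bound the
population excess risk, derive a rate for the preliminary date, and derive a
rate for the coefficients by cases, according to whether the Lasso error lies
in a cone. They then expand the second-step criterion term by term, uniformly
over a neighborhood of the true coefficients. The argument imports a
Fuk--Nagaev-type bound and a H\'ajek--R\'enyi inequality for mixingales. I know
of no other proof.

The proof given here rests on two observations. First, the true and
preliminary dates cut the sample into three intervals. A small in-sample error
forces a small coefficient error on every long interval. This prevents the
misclassified interval from being long, so the other two are long and both
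regimes are well estimated. Second, the cost of assigning date $t$ to the wrong
regime is then at least half the squared signal at $t$, less a nonnegative
remainder that involves only the data of date $t$. No estimator appears in the
remainder, and because it is nonnegative, Chebyshev's inequality at dyadic
lengths controls all its running averages.

My statement differs from that of OSW in two ways, apart from the two
assumptions it drops. The compatibility constant may depend on the sample
size, and appears in the rate condition. Also, exact recovery is concluded when
the realized signal is unlikely to be nearly zero. OSW's proof relies on a
stronger form of this property without assuming it.
Section~\ref{sec:relation} shows that a repair is unavoidable and that the new
statement formally contains the original one.

The paper draws on two strands of the literature. On panels, the spillover
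model without a break is due to Manresa (2016). That a large cross-section can
identify a break date exactly was shown by Bai (2010), and OSW's second step
builds on Lumsdaine, Okui and Wang (2023). Ruling out a long misclassified
interval by contradiction is in the spirit of Bai and Perron (1998). In
high-dimensional regression, the two-step scheme comes from Lee, Liao, Seo and
Shin (2018), and Kaul, Fotopoulos, Jandhyala and Safikhani (2020) study plug-in
least squares for mean shifts. The Lasso basic inequality and the entrywise
comparison of Gram matrices used below are standard (B\"uhlmann and van de
Geer, 2011, Chapter~6).

Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimator.
Section~\ref{sec:theory} states the results and Section~\ref{sec:concl}
concludes. The complete proof of the theorem consists of
Appendices~\ref{app:prelim}, \ref{app:thm} and~\ref{app:lemma}.

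\section{Econometric model}\label{sec:model}

For $i=1,\dots,N$ and $t=1,\dots,T$, let
\[
y_{it}=\alpha_i^0+X_t'\gamma_{i,B}^0\mathbf 1(t\le b^0)
+X_t'\gamma_{i,A}^0\mathbf 1(t>b^0)+z_{it}\delta^0+u_{it},
\qquad X_t:=(x_{1t},\dots,x_{Nt})'.
\]
The vector $\beta$ collects all coefficients, and $\gamma$ collects the $2N^2$
spillover effects. Put $W_{it}:=(1,X_t',z_{it})'$ and, for a regime
$R\in\{A,B\}$, put $\beta_{i,R}:=(\alpha_i,\gamma_{i,R}',\delta)'$.

It helps to treat a whole cross-section at once. Equip $\mathbb R^N$ with
$\ip{v}{w}:=N^{-1}\sum_iv_iw_i$ and the associated norm $\|\cdot\|$. Let
$\Theta$ be the linear space of arrays $\theta=(\theta_i)_{i\le N}$ whose
members $\theta_i\in\mathbb R^{N+2}$ share their last coordinate. It contains
$\beta_R:=(\beta_{i,R})_{i\le N}$. With $|\cdot|_1$ the $\ell_1$-norm, define
\[
W_t\theta:=(W_{it}'\theta_i)_{i\le N}\in\mathbb R^N,\qquad
\|\theta\|_*:=\Big(\frac1N\sum_{i=1}^N|\theta_i|_1^2\Big)^{1/2}.
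\]
Let $F_t(\beta,b)$ equal $W_t\beta_B$ for $t\le b$ and $W_t\beta_A$ for $t>b$.
The model becomes $y_t=F_t(\beta^0,b^0)+u_t$. The jump and its \emph{signal} at
date $t$ are
\[
\Delta:=\beta_A^0-\beta_B^0,\qquad
g_t:=W_t\Delta=\big(X_t'(\gamma_{i,A}^0-\gamma_{i,B}^0)\big)_{i\le N}.
\]

\section{Estimation method}\label{sec:est}

Define the least squares criterion and the penalty by
\[
Q(\beta,b):=\frac1T\sum_{t=1}^T\|y_t-F_t(\beta,b)\|^2,\qquad
D(\beta,b):=\sum_{R\in\{A,B\}}\sum_{i,j}\lambda_{NT,R}\,\phi_{ij,R}\,|\gamma_{ij,R}|,
\]
where the weights $\phi_{ij,R}$ may depend on the data and on $b$. OSW's
preliminary and refined estimators are
\[
(\hat\beta,\hat b)\in\arg\min_{\beta\in\mathcal B,\,b}\{Q(\beta,b)+D(\beta,b)\},
\qquad
\tilde b\in\arg\min_bQ(\hat\beta,b).
\]
Ties may be broken in any way. Let $D_{NT}$ and $D_{\min}$ be the largest and
smallest values taken by the products $\lambda_{NT,R}\phi_{ij,R}$, so that
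$D_{\min}|\gamma|_1\le D(\beta,b)\le D_{NT}|\gamma|_1$.

\section{Asymptotic properties}\label{sec:theory}

Limits are taken as $N,T\to\infty$, and ``w.p.a.1'' means with probability
approaching one. Constants are positive and do not depend on $N$ or $T$, with
the single exception of $\rho$ below. The value of $C$ may change from line to
line.

\subsection{Consistency of breakpoint estimator}

\begin{asu}[Data and parameters]\label{a:data}\
\begin{itemize}
\item[(i)] $E[W_{it}u_{it}]=0$ and $E\ip{u_t}{g_t}^2\le M/N$ for all $i$ and $t$.
\item[(ii)] Each of $|x_{it}|$, $|z_{it}|$, $|u_{it}|$ exceeds $a$ with
probability at most $\exp(-(a/c_1)^{d_1})$, for all $i,t$ and all $a$ beyond
some constant.
\item[(iii)] The strong mixing coefficients of the time series
$(x_{it},z_{it},u_{it})_{i\le N}$ obey $a_N[k]\le\bar A\exp(-c_2k^{d_2})$.
\item[(iv)] $\mathcal B$ consists of the $\beta$ whose entries all lie in
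$(-\bar B,\bar B)$, and $\beta^0\in\mathcal B$.
\end{itemize}
\end{asu}

These are OSW's Assumptions 1(i)--(iv). Part (ii) is used only to bound moments
of every order uniformly. In particular $K:=\sup E x_{jt}^2<\infty$. Their
Assumption 1(v), an almost sure bound on the Euclidean norm of $W_{it}$, is not
needed.

\begin{asu}[Structural break]\label{a:break}\
\begin{itemize}
\item[(i)] $E\|g_t\|^2\ge\underline m$ for all $t$.
\item[(ii)] $\tau<b^0/T<1-\tau$.
\end{itemize}
\end{asu}

These are OSW's Assumptions 2(ii)--(iii). Their Assumption 2(i), which compares
second moments across the regimes, is not needed.

Let $J$ be the support of $\beta^0$, and put $s:=|J|$ and $p:=2N+2$.

\begin{asu}[Penalty]\label{a:pen}\
\begin{itemize}
\item[(i)] $s\ge\sqrt N$ for large $N$,
$D_{NT}\sqrt T/\log(Np^2)\to_p\infty$, $D_{\min}>0$, and
$D_{NT}/D_{\min}<\bar D$ w.p.a.1.
\item[(ii)] There is a number $\rho=\rho_{NT}>0$ such that every
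$\beta\in\mathcal B$ in the cone $|\beta_{J^c}|_1\le5\bar D|\beta_J|_1$
satisfies $\rho\|\beta_R\|_*^2\le\min_tE\|W_t\beta_R\|^2$ for $R=A,B$.
\item[(iii)] $sD_{NT}N^c/\rho\to_p0$ for some constant $c$.
\end{itemize}
\end{asu}

For fixed $\rho$, this is exactly OSW's Assumption 3. The following lemma is
all that is required of the first step.

\begin{lemma}\label{lem:prelim}
Under Assumptions \ref{a:data}--\ref{a:pen}, w.p.a.1,
\[
\|\hat\beta_R-\beta_R^0\|_*^2\le\frac{40\bar B}{\tau}\cdot\frac{sD_{NT}}{\rho},
\qquad R=A,B.
\]
\end{lemma}

The accuracy of the second step depends on the chance that the signal is
nearly absent,
\[
\pi_{NT}:=\max_{t}\Pr\big(\|g_t\|^2<1/\log N\big).
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:data}--\ref{a:pen},
\[
\Pr(\tilde b\ne b^0)\le C\pi_{NT}^{10/11}+o(1).
\]
In particular, $\Pr(\tilde b=b^0)\to1$ whenever $\pi_{NT}\to0$.
\end{theorem}

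\begin{remark}\label{rem:pi}
By Chebyshev's inequality and Assumption \ref{a:break}(i), $\pi_{NT}\to0$ if
$\max_t\mathrm{Var}(\|g_t\|^2)\to0$. The condition is also automatic if $X_t$
is centered Gaussian, whatever its covariance and whatever the network. In
that case $\|g_t\|^2$ is distributed as $\sum_k\mu_kZ_k^2$, with independent
standard normal $Z_k$, $\mu_k\ge0$ and $\sum_k\mu_k\ge\underline m$. Markov's
inequality for $\exp(-\|g_t\|^2\log N)$ then gives
\[
\Pr\big(\|g_t\|^2<1/\log N\big)\le e\prod_k(1+2\mu_k\log N)^{-1/2}
\le e\,(1+2\underline m\log N)^{-1/2}.
\]
\end{remark}

\subsection{Relation to the original statement}\label{sec:relation}

OSW's Theorem 4.1 cites only their Assumption 1. This is evidently a misprint,
since that assumption does not require a break and the proof uses their
Assumptions 2 and 3. They state no condition on $\pi_{NT}$, and their proof
treats $\rho$ as fixed. The next proposition explains why
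Theorem~\ref{thm:main} is phrased differently. It is not used in the proof of
the theorem.

\begin{proposition}\label{prop:orig}\
\begin{itemize}
\item[(a)] Assumptions \ref{a:data}(ii), \ref{a:break}(i) and \ref{a:pen}(ii)
imply $\rho\le K/N$.
\item[(b)] There are two sequences of models, differing only in $b^0$, that
satisfy Assumptions \ref{a:data}--\ref{a:pen} as well as OSW's Assumptions 1(v)
and 2(i), and under which the two error probabilities of any breakpoint
estimator sum to at least $1/3$.
\end{itemize}
\end{proposition}

If $\rho$ is fixed, part (a) shows that no sequence of models satisfies OSW's
hypotheses. Their theorem is then formally contained in
Theorem~\ref{thm:main}, but has no content. So $\rho$ must be allowed to
shrink, and $sD_{NT}/\rho$ is then also the bound that appears in their own
argument (see the proof of their Lemma A.2).

If $\rho$ may shrink, part (b) shows that the conclusion is false without a
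further condition. OSW's proof asserts, by Chebyshev's inequality, that
\[
\sum_{t=b+1}^{b^0}\big(\|g_t\|^2-E\|g_t\|^2\big)=O_p\Big(\sqrt{(b^0-b)/N}\Big).
\]
This step relies on $\mathrm{Var}(\|g_t\|^2)=O(1/N)$, which their assumptions do
not imply. By Remark~\ref{rem:pi}, $\pi_{NT}\to0$ asks for less.

The hypotheses of Theorem~\ref{thm:main} can be met together with
$\pi_{NT}\to0$. For instance, make $x_{1t}$ a random sign in the example of
Appendix~\ref{app:prop}.

\section{Conclusion}\label{sec:concl}

Super-consistency follows from an in-sample error bound, a comparison of three
intervals and a date-by-date inequality. One limitation concerns the length of
the panel. If the eigenvalues of $E[W_{it}W_{it}']$ are at least
$\lambda_0>0$, Assumption \ref{a:pen}(ii) holds with $\rho=\lambda_0/(N+2)$, so
the rate condition reads $sD_{NT}N^{1+c}\to_p0$. I make no claim under the
eigenvalue bound and $sD_{NT}N^c\to_p0$ alone. Whether the extra factor $N$ can
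be removed, for instance when each unit has boundedly many links, is left for
future work.

\appendix

\section{Properties of the preliminary estimator}\label{app:prelim}

Below, an interval is a set of consecutive dates in $\{1,\dots,T\}$. Write
$\epsilon:=sD_{NT}$ and $h_R:=\hat\beta_R-\beta_R^0$.

The cone in Assumption \ref{a:pen}(ii) involves both regimes, whereas each
inequality involves only one. As a result the cone is no restriction:
\begin{equation}\label{eq:compat}
\rho\|\theta\|_*^2\le E\|W_t\theta\|^2\qquad\text{for all }\theta\in\Theta
\text{ and all }t.
\end{equation}
Indeed, by Assumption \ref{a:break}(i) some true spillover effect is nonzero,
say $\gamma^0_{ij,A}$ (otherwise exchange $A$ and $B$). Choose $\beta$ with
$\beta_B=\theta$ and increase the entry $\gamma_{ij,A}$. This leaves $\beta_B$
and $\beta_{J^c}$ unchanged, so $\beta$ eventually lies in the cone. Rescale it
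into $\mathcal B$ and apply the assumption with $R=B$.

\begin{proof}[Proof of Lemma \ref{lem:prelim}]
Let $\zeta$ be the maximum of
\[
\Big|\frac1T\sum_{t\in I}u_{it}W_{itk}\Big|\qquad\text{and}\qquad
\Big|\frac1T\sum_{t\in I}\big(W_{itk}W_{itl}-E[W_{itk}W_{itl}]\big)\Big|
\]
over all intervals $I$, units $i$ and coordinates $k,l$. Because $X_t$ is common
to all units, only $O(N^2)$ distinct series occur. Lemma~\ref{lem:mix}(a)
therefore gives $E\zeta^4\le CN^2/T^2$, so
$\zeta=O_p(\sqrt{N/T})=o_p(\sqrt N D_{NT})$. Put
$r^2:=40\bar B\epsilon/(\tau\rho)$. By Assumption \ref{a:pen}, w.p.a.1,
\begin{equation}\label{eq:event}
\zeta\le\epsilon\le\tau\rho/4,\qquad 2\zeta/N\le D_{\min},\qquad
4Kr^2<\underline m.
\end{equation}
The rest of the proof is deterministic on this event.

\emph{The in-sample error is small.} For all $\beta\in\mathcal B$ and all $b$,
\[
\Big|\frac1T\sum_t\ip{u_t}{F_t(\beta,b)}\Big|\le\zeta\,(2\bar B+|\gamma|_1/N).
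\]
Let $f_t:=F_t(\hat\beta,\hat b)-F_t(\beta^0,b^0)$. Compare the penalized
criterion at $(\hat\beta,\hat b)$ and at $(\beta^0,b^0)$, and use
$|\gamma^0|_1\le\bar Bs$:
\begin{align}
\frac1T\sum_t\|f_t\|^2
&\le\frac2T\sum_t\ip{u_t}{f_t}+D_{NT}|\gamma^0|_1-D_{\min}|\hat\gamma|_1\notag\\
&\le8\bar B\zeta+\Big(\frac{2\zeta}N+D_{NT}\Big)|\gamma^0|_1
+\Big(\frac{2\zeta}N-D_{\min}\Big)|\hat\gamma|_1
\le10\bar B\epsilon.\label{eq:basic}
\end{align}

\emph{Long intervals have small coefficient errors.} Call an interval $I$ long
if $|I|\ge\tau T/2$. By \eqref{eq:compat} and the definition of $\zeta$,
simultaneously for all long $I$ and all $\theta\in\Theta$,
\[
\frac1T\sum_{t\in I}\|W_t\theta\|^2\ge\Big(\frac{\rho|I|}T-\zeta\Big)\|\theta\|_*^2
\ge\frac{\tau\rho}4\|\theta\|_*^2.
\]
Together with \eqref{eq:basic}, this shows that
\begin{equation}\label{eq:long}
\text{if $f_t=W_t\theta$ throughout a long interval, then }\|\theta\|_*\le r.
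\end{equation}

\emph{Both outer intervals are long.} Suppose $\hat b\ge b^0$. On the intervals
$(0,b^0]$, $(b^0,\hat b]$ and $(\hat b,T]$ we have $f_t=W_t\theta$ with
$\theta=h_B$, $h_B-\Delta$ and $h_A$, respectively. The first interval is long,
so $\|h_B\|_*\le r$. If the second were long, \eqref{eq:long} would give
$\|\Delta\|_*\le2r$. Minkowski's inequality would then yield
\[
\underline m\le E\|W_t\Delta\|^2\le K\|\Delta\|_*^2\le4Kr^2,
\]
contrary to \eqref{eq:event}. The second and third intervals have total length
$T-b^0>\tau T$, so the third is long and $\|h_A\|_*\le r$. If $\hat b<b^0$,
argue in the same way with $(b^0,T]$, $(\hat b,b^0]$ and $(0,\hat b]$, where
$\theta=h_A$, $h_A+\Delta$ and $h_B$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

By Lemma~\ref{lem:prelim} and Assumption \ref{a:pen}(iii), the event
$\mathcal E:=\{\max_R\|h_R\|_*\le N^{-c/2}\}$ holds w.p.a.1. Put
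$w_t:=\max_{i}\max\{1,|x_{it}|,|z_{it}|,|u_{it}|\}$. Then $\|u_t\|\le w_t$ and,
on $\mathcal E$, $\|W_th_R\|\le N^{-c/2}w_t$ for every $t$.

Let $\ell_t$ be the cost of assigning date $t$ to the wrong regime. It equals
$\|y_t-W_t\hat\beta_A\|^2-\|y_t-W_t\hat\beta_B\|^2$ for $t\le b^0$, and the
negative of this for $t>b^0$. Recall that
$\|g+v\|^2\ge\frac12\|g\|^2-\|v\|^2$. On $\mathcal E$, for $t\le b^0$,
\begin{align*}
\ell_t&=\|g_t+W_th_A\|^2-\|W_th_B\|^2-2\ip{u_t}{g_t+W_th_A-W_th_B}\\
&\ge\tfrac12\|g_t\|^2-2|\ip{u_t}{g_t}|-6N^{-c/2}w_t^2.
\end{align*}
The same bound holds for $t>b^0$, on exchanging $A$ with $B$ and $g_t$ with
$-g_t$. Hence $2\ell_t\log N\ge1-\xi_t$ for all $t$, where
\[
\xi_t:=\mathbf 1\big(\|g_t\|^2<1/\log N\big)
+\big(4|\ip{u_t}{g_t}|+12N^{-c/2}w_t^2\big)\log N
\]
is a nonnegative function of the data of date $t$ alone.

If $\tilde b\ne b^0$, the interval
$I:=(\min(\tilde b,b^0),\max(\tilde b,b^0)]$ is nonempty and
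\[
\sum_{t\in I}\ell_t=T\big(Q(\hat\beta,\tilde b)-Q(\hat\beta,b^0)\big)\le0.
\]
On $\mathcal E$, the average of $\xi_t$ over $I$ is then at least one.
Lemma~\ref{lem:mix}(b) gives
\begin{equation}\label{eq:final}
\Pr(\tilde b\ne b^0)\le\Pr(\mathcal E^c)+C\max_t\|\xi_t\|_{L^{11/5}}^2.
\end{equation}

It remains to bound the three terms of $\xi_t$, uniformly in $t$. The indicator
has norm at most $\pi_{NT}^{5/11}$. Next,
$|\ip{u_t}{g_t}|\le2\bar BN^{-1}\sum_{i,j}|u_{it}x_{jt}|$ has third moment at
most $CN^3$. By H\"older's inequality and Assumption \ref{a:data}(i),
\[
E|\ip{u_t}{g_t}|^{11/5}\le(M/N)^{4/5}(CN^3)^{1/5}=O(N^{-1/5}).
\]
Finally, bounding a maximum by a sum gives $\|w_t^2\|_{L^q}\le C_qN^{1/q}$ for
every $q\ge1$, and we take $q=\max(3,4/c)$. Altogether,
\[
\|\xi_t\|_{L^{11/5}}\le\pi_{NT}^{5/11}+C\big(N^{-1/11}+N^{-c/4}\big)\log N,
\]
and the theorem follows from \eqref{eq:final}. \qed

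\section{Proof of Proposition \ref{prop:orig}}\label{app:prop}

(a) Apply \eqref{eq:compat} with $\theta_i=(0,v',0)'$ for every $i$, and average
over $v\in\{-1,1\}^N$. This gives $\rho N^2\le\sum_jEx_{jt}^2\le KN$.

(b) Take all covariates and errors independent. Let $x_{1t}$ be uniform on
$\{-1,0,1\}$, and let $z_{it}$, $u_{it}$ and $\sqrt Nx_{jt}$ for $j\ge2$ be
uniform on $\{-1,1\}$. Set $\gamma^0_{i1,A}=1$ for every $i$ and all other
coefficients to zero, so that $s=N$. Take $\bar B=2$, unit weights,
$\lambda_{NT,A}=\lambda_{NT,B}=N^{-4}$ and $T=N^{10}$. Let $b^0$ be either
$n:=\lfloor T/2\rfloor$ or $n-1$.

Here $g_t=x_{1t}(1,\dots,1)'$, so $E\|g_t\|^2=2/3$ and
$E\ip{u_t}{g_t}^2=2/(3N)$. The covariates are stationary and
$W_{it}'W_{it}\le4$, which gives OSW's Assumptions 2(i) and 1(v). The matrix
$E[W_{it}W_{it}']$ is diagonal, with diagonal entries at least $1/N$.
Assumption \ref{a:pen} thus holds with $\rho=1/(N(N+2))$ and $c=1/2$, and the
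remaining assumptions are immediate.

Generate both models from the same covariates and errors. On the event
$x_{1n}=0$, which has probability $1/3$, the two samples are identical. Any
estimator is then wrong in at least one of the models. \qed

\section{A useful lemma}\label{app:lemma}

Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states the
following. If $U$ depends on the data up to date $t$, $V$ depends on the data
from date $t+k$ on, and $1/q+1/q'<1$, then
\begin{equation}\label{eq:dav}
|\mathrm{Cov}(U,V)|\le8\,a_N[k]^{1-1/q-1/q'}\|U\|_{L^q}\|V\|_{L^{q'}}.
\end{equation}
With $a_N[0]:=1$, the case $k=0$ follows from H\"older's inequality. The lemma
below uses classical devices, namely splitting at the largest gap (Billingsley,
1995, Section 27) and Rademacher--Menshov dyadic blocks (see Serfling, 1970).
I include its proof for completeness.

\begin{lemma}\label{lem:mix}
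Let Assumption \ref{a:data}(iii) hold, and let each $\xi_t$ be a function of
$(x_{it},z_{it},u_{it})_{i\le N}$. Write $S_I:=\sum_{t\in I}\xi_t$ for an
interval $I$.
\begin{itemize}
\item[(a)] If $E\xi_t=0$ for all $t$, then
$E\max_IS_I^4\le CT^2\max_t\|\xi_t\|_{L^8}^4$.
\item[(b)] If $\xi_t\ge0$ for all $t$ and $q>2$, then the probability that
$S_I\ge|I|$ for some nonempty $I$ of the form $(b^0,b]$ or $(b,b^0]$ is at most
$C_q\max_t\|\xi_t\|_{L^q}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Normalize so that $\max_t\|\xi_t\|_{L^8}=1$. Let $t_1\le\dots\le t_4$ in $I$
have successive gaps $k_1,k_2,k_3$, the largest being $k$. Applying
\eqref{eq:dav} across the largest gap, and again within each pair if that gap
is the middle one, gives
\[
|E\,\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|
\le8a_N[k]^{1/2}+64\,a_N[k_1]^{1/2}a_N[k_3]^{1/2}.
\]
At most $3|I|(k+1)^2$ quadruples have a given $k$, and at most $|I|^2$ have a
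given $(k_1,k_3)$. Hence $ES_I^4\le C|I|^2$. Every interval is a disjoint union
of blocks $(j2^l,(j+1)2^l]$, with at most two of each length, and there are at
most $T2^{-l}$ blocks of length $2^l$. Therefore
\[
\big\|\max_I|S_I|\big\|_{L^4}\le2\sum_{2^l\le T}\big(T2^{-l}\cdot C4^l\big)^{1/4}
\le C\sqrt T.
\]

(b) Let $\sigma:=\max_t\|\xi_t\|_{L^q}$. The claim is trivial if $\sigma>1/4$,
so assume $\sigma\le1/4$. Put $S_n:=\xi_{b^0+1}+\dots+\xi_{b^0+n}$, with
$\xi_t:=0$ outside the sample. Then $ES_n\le n/4$, and \eqref{eq:dav} gives
$\mathrm{Var}(S_n)\le C_qn\sigma^2$. If $S_n\ge n$, choose $l$ with
$n\le2^l<2n$. Nonnegativity gives $S_{2^l}\ge S_n>2^l/2$, so $S_{2^l}$ exceeds
its mean by more than $2^l/4$. By Chebyshev's inequality, this happens for some
$l\ge0$ with probability at most
$\sum_{l\ge0}16C_q\sigma^22^{-l}=32C_q\sigma^2$. The intervals $(b,b^0]$ are
treated in the same way.
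\end{proof}

\end{document}
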